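# On the Sample Complexity of Cooperative Storage Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Storage owners who operate together need joint demand records, which are private and costly. We determine how many records they need. Our model has $m$ lossy, rate-limited storages coupled by a convex dispatch cost with bounded nonnegative marginal prices, such as a shared meter or a DC network. Demands and prices are driven by an observed Markov state with $S$ values and may be arbitrarily correlated across owners. Errors are additive and are normalized by the horizon, the power rating, and the top price. If the power-weighted average storage duration is $\overline\tau$ slots, then $O(\overline\tau\epsilon^{-2}\log(2/\delta))$ joint observations per state give, with probability $1-\delta$, a policy within $\epsilon$ of the best causal policy. This bound does not grow with the number of owners, the network, the horizon, or the mixing time. The total order $S\overline\tau/\epsilon^2$ is necessary in the worst case, even for two owners who know their own demand laws exactly. With $\delta/m$ in place of $\delta$, we also obtain bills that balance in every slot and lie in an approximate core. Each owner's tolerance depends on its own duration and not on those of the others. The algorithm is a market that tracks learned set points. Its running time is exponential in the number of observations per state.**

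***Index Terms*—Storage Control, Sample Complexity, Data Sharing, Storage Duration, Core.**

## I. Introduction

Storage is worth more when it is shared. One household's battery can cover a neighbor's peak, and devices of different sizes and efficiencies can divide the work across a network. The literature on storage sharing explains how such a group should operate and split its costs when the joint distribution of demand is known [2], [3].

In practice this distribution must be learned. An owner's own meter does not show whether its peaks coincide with those of the others, so the group has to pool simultaneous readings. Wang, Tan, and Yu [1] introduced sample complexity as a measure of the data needed for storage control, and they analyzed one storage with independent demands. They left three questions open:

1. How much data sharing lets different owners reach a good cooperative outcome?
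2. How does the requirement vary with the type of storage?
3. What happens when demands are correlated over time?

One might expect the requirement to grow quickly with the group. The dynamic program has one dimension per storage, each observation has one coordinate per owner, and any of $2^m$ coalitions may leave and solve its own control problem.

We show that it does not. For Markov-modulated demands and prices, and convex dispatch costs with bounded nonnegative marginal prices, the worst-case number of shared observations needed for $\epsilon$-optimal control at constant confidence is

$$\Theta\left(\frac{\text{number of Markov states}\times\text{storage duration}}{\epsilon^2}\right).$$

Making the outcome approximately stable against every coalition costs a further factor logarithmic in $m$, with each owner's accuracy set by its own duration. Table I compares this with earlier guarantees.

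| Method | Setting | Input | Guarantee |
|---|---|---|---|
| Sharing games [2], [3] | Many owners | Exact distribution | Equilibrium or core |
| Lyapunov control [6], [7] | One storage or a network | None | Gap that shrinks with capacity |
| Sample-based DP [1] | One storage, independent demands | Samples | $O(\epsilon^{-3})$ samples per slot |
| This paper | Many owners, network, Markov demands | Samples | $\Theta(S\overline\tau/\epsilon^2)$ samples in total for control, and an approximate core |

TABLE I: Inputs and guarantees of storage-control methods

Section II reviews earlier work, and Section III gives the model. Section IV presents the algorithm and the upper and lower bounds. Section V discusses the limits of the results.

## II. Related Work

### A. Storage Control

One line of work assumes a known distribution. Van de Ven *et al.* [5] derived the optimal threshold policy for one storage in a Markov environment. Asamov *et al.* [9] compared approximate dynamic programming methods on networks. Kalathil *et al.* [2] and Chakraborty *et al.* [3] studied equilibria and the core of storage sharing, and He *et al.* [4] studied the incentive to share forecasts. Building core allocations from dual prices goes back to Owen [10].

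A second line needs no distribution. Lyapunov methods minimize the current cost plus a quadratic penalty around a fixed storage level [6], [7]. They apply to networks, but their guaranteed gap does not vanish at a fixed capacity. Huang *et al.* [8] improved Lyapunov control of queues by learning a static dual offset. We use the same kind of penalty and learn its center as a function of the whole history.

### B. Sample Complexity

The bound of [1] is $O(\epsilon^{-3}\log(1/\delta))$ samples per slot for a fixed horizon and storage. For a single inventory, Cheung and Simchi-Levi [11] gave polynomial bounds with order capacities. Xie *et al.* [12] gave horizon-free bounds against the best uncapacitated base-stock policy, and Qin *et al.* [13] proved matching lower bounds for independent demand.

Bounds for general Markov decision processes grow with the number of states [14], which is exponential in $m$ once the storage levels are discretized. Bounds that exploit exogenous inputs grow with the number of input values [15], which here is also exponential in $m$.

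The closest algorithms are those of Zhang and Jaillet [16] and Cetin *et al.* [17]. They run stochastic gradient methods on history-dependent policies and evaluate the iterates recursively, only where needed. We adopt both ideas. Their methods call a conditional simulator, and their horizon-free bounds on the calls per decision are exponential in a power of $1/\epsilon$. They do not treat cost sharing.

Our update is a temporal-difference step [18] on the marginal value of energy. Its analysis uses the online gradient inequality [19], the auxiliary sequence of Nemirovski *et al.* [20], and a negative quadratic term that absorbs noise, as in [21].

### C. Our Contribution

Within the model of Section III, we prove the following.

- For Markov-modulated inputs, we give upper and lower bounds on the sample complexity of controlling a storage network that match up to a constant factor at fixed confidence. The benchmark is the best causal policy.
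- From the same data, we construct bills in an approximate core. A short-duration owner keeps its guarantee even if a seasonal storage in the group has far too little data.
- We extend the upper bound to a single continuous record, in terms of how well it covers the states, and to non-Markov inputs, with an explicit mismatch term.

The main new tool is a pathwise inequality for set-point control (Theorem IV.2). The usual stochastic gradient analysis, applied to the storage levels, gives a bound quadratic in the duration. Our inequality has a negative term that cancels the gradient variance, and this yields the optimal linear dependence.

## III. Model

**Storages.** There are $n$ slots and $m$ owners. As in [1], storage $j$ has a capacity $\overline C_j>0$, speed limits $\overline A_{c,j},\overline A_{d,j}>0$, efficiencies $\mu_{c,j},\mu_{d,j}\in(0,1]$, and a retention factor $\gamma_j\in(0,1]$. It starts slot $t$ at level $x_{j,t}$, where $x_{j,1}\in[0,\overline C_j]$ is known. It then changes its level by $u_{j,t}$, subject to

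$$u_{j,t}\in U_j=[-\overline A_{d,j},\ \mu_{c,j}\overline A_{c,j}]\quad\text{(speed)},\tag{1}$$

$$w_{j,t}=x_{j,t}+u_{j,t}\in[0,\overline C_j]\quad\text{(capacity)},\tag{2}$$

$$x_{j,t+1}=\gamma_jw_{j,t}\quad\text{(leakage)}.\tag{3}$$

With demand $d_j$, the owner's net load is $q_j=d_j+f_j(u_j)$, where $f_j(u)=\max\{u/\mu_{c,j},\ \mu_{d,j}u\}$.

**Uncertainty.** An observation $\xi_t$ is revealed before the action in slot $t$. It determines all demands and prices in that slot. It lies in a finite set $\Xi$, whose size enters none of our bounds. The sequence $(\xi_1,\dots,\xi_n)$ has an unknown law $\boldsymbol D$.

A *history* is a sequence $h=(\xi_1,\dots,\xi_t)$ with $1\le t\le n$. A *policy* assigns actions to histories so that (1)–(3) always hold.

Each observation has a *state* $s(\xi)\in\{1,\dots,S\}$, such as the hour and the weather. We write $s(h)$ for the state of the last entry of $h$. We call $\boldsymbol D$ *Markov with kernel $P$* if the next observation after $h$ has law $P(\cdot\mid s(h))$. Nothing is assumed about mixing, the law of $\xi_1$, or dependence across owners. Independent demands, as in [1], are the case where the state is the slot index.

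**Costs.** A coalition $T\subseteq[m]$ that operates alone has the one-slot cost

$$c_T(q,\xi)=\max_{(\lambda,r)\in\Lambda(\xi)}\ \sum_{j\in T}(\lambda_jq_j-r_j).\tag{4}$$

Here $\Lambda(\xi)\subset[0,\overline p]^m\times\mathbb R^m$ is a known nonempty compact convex set of prices $\lambda$ and rents $r$. Two examples are the following.

- *Shared meter.* Taking $r=0$ and $\lambda_1=\dots=\lambda_m\in[0,p]$ gives $c_T=p(\sum_{j\in T}q_j)^+$. For $m=1$ this is the cost in [1], with free spilling allowed.
- *Network.* Let dispatch be a linear program, such as DC optimal power flow, with free spilling and with backup power at price $\overline p$ at every bus. Each member contributes its net load and its shares of the generator and line limits to the right-hand side. Linear programming duality gives (4), as in [10].

Let $H(u)$ be the expected total cost of a policy $u$ for the full group. Let $H_T^*$ be the least expected total cost of $T$ operating alone. In this benchmark the coalition knows $\boldsymbol D$ and sees the full history.

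**Data.** The shared *record* consists of $N$ pairs. In each pair a state $s$ is selected, possibly using the earlier pairs and independent randomness, and a fresh observation is drawn from $P(\cdot\mid s)$. A continuous trajectory is one example.

Let $N_s$ be the number of pairs with state $s$, and let $\zeta_{s,i}$ be the $i$th observation drawn there. The record is *balanced* if every $N_s$ equals a number $N_0\ge1$ fixed in advance. Operating costs are expectations under $\boldsymbol D$ with the record held fixed.

**Objectives.** Define the *duration* and the *scale* of storage $j$ by

$$\tau_j=\min\Big\{\frac{\overline C_j}{\overline A_{d,j}},\ \frac1{1-\gamma_j},\ n\Big\},\qquad M_j=\frac{nL_j\overline C_j}{\tau_j},\qquad L_j=\frac{\overline p}{\mu_{c,j}}.\tag{5}$$

Usually $\tau_j$ is the energy-to-power ratio. In that case $M_j=nL_j\overline A_{d,j}$ is, up to efficiency, the value of running at full power and at the top price throughout. Put $M=\sum_jM_j$ and $\overline\tau=\sum_jM_j\tau_j/M$.

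A *plan* is a policy $u$ together with bills $B_j(h)$ that add up to the group's realized cost in every slot of every history. The plan is *$\epsilon$-optimal* if $H(u)\le H^*_{[m]}+\epsilon M$. It is *stable with tolerances $(\epsilon_j)$* if

$$\mathbb E\sum_{t=1}^n\sum_{j\in T}B_j(\xi_1,\dots,\xi_t)\le H_T^*+\sum_{j\in T}\epsilon_jM_j\quad\text{for all }T\subseteq[m].\tag{6}$$

With zero tolerances, (6) is the definition of the core.

## IV. Theory and Algorithm

We first describe a family of feasible markets and bound each owner's loss in them. We then learn a mixture of these markets from the record and bound the data required. Finally, we show that no method can use less data in the worst case.

### A. Control Policy: Set-Point Structure

Each owner fixes a margin $\alpha_j\in(0,1]$. It also has a *set point* $y_j(h)\in[\alpha_j,1]$ for every history, which is a target fraction of its capacity. At a history $h$ with last observation $\xi$ and current levels $x_j$, the *set-point market* selects a saddle point of

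$$\min_{u\in\prod_jU_j}\ \max_{(\lambda,r)\in\Lambda(\xi)}\ \sum_j\Big[\lambda_j\big(d_j+f_j(u_j)\big)-r_j+\frac{L_j\overline C_j}{2\alpha_j}\Big(y_j(h)-\frac{x_j+u_j}{\overline C_j}\Big)^2\Big].\tag{7}$$

Ties are broken by a fixed rule. The capacity constraint is deliberately left out of (7).

**Theorem IV.1.** *For any set points, a saddle point of (7) exists at every history, and the resulting actions satisfy (1)–(3).*

The proof is in Appendix A. Define the tracking gap and its temporal difference by

$$e_j(h)=y_j(h)-\frac{w_j(h)}{\overline C_j},\qquad G_j(h,\xi)=e_j(h)-\gamma_je_j(h\xi).\tag{8}$$

Here $h\xi$ is $h$ followed by $\xi$, and we set $e_j(h\xi)=0$ when $h$ has length $n$. Theorem IV.1 gives $|e_j|\le1$ and $|G_j|\le2$. The quantity $L_je_j/\alpha_j$ is the marginal value that the owner places on stored energy.

**Theorem IV.2.** *Fix an owner, omit its index, and fix any sequence $\xi_1,\dots,\xi_n$. Let $u_t,\lambda_t,y_t,G_t$ be the market's values along this sequence. Let $u_t^*,w_t^*$ be any feasible schedule from the same initial level, and put $y_t^*=\alpha+(1-\alpha)w_t^*/\overline C$. Then*

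$$\frac1{M_j}\sum_{t=1}^n\lambda_t\big[f(u_t)-f(u_t^*)\big]\le2\alpha+\frac{\tau}{\alpha n}\sum_{t=1}^n\Big[G_t(y_t-y_t^*)-\frac12G_t^2\Big],\tag{9}$$

*where $M_j$ is that owner's scale.*

The proof is in Appendix B. The network and the other owners affect the right side of (9) only through $G_t$. Each owner is therefore left with one scalar prediction problem per history.

### B. Set-Point Learning (SPL)

SPL runs $K$ virtual markets, called rounds. Between rounds, it appends a recorded observation to a history. It raises the set point at that history if stored energy would be worth more after the observation, and lowers it otherwise.

**Algorithm 1** Set-Point Learning

**Require:** a nonempty record and margins $\alpha_j$.

1. Let $K_s$ be the largest power of two that is at most $N_s$, with $K_s=0$ if $N_s=0$. Let $K=\max_sK_s$.
2. For each $s$ with $K_s\ge1$, divide the rounds $1,\dots,K$ into consecutive windows $W_{s,1},\dots,W_{s,K_s}$ of equal length.
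3. Set $y_j^1(h)=1$ for all $j$ and $h$.
4. For $k=1,\dots,K$:
   - Let $u^k,\lambda^k,r^k,G^k$ be the outcome of the market with set points $y^k$.
   - For each $j$ and $h$, if $k$ is the last round of a window $W_{s,i}$ with $s=s(h)$, set
   $$y_j^{k+1}(h)=\Pi_{[\alpha_j,1]}\Big(y_j^k(h)-\frac1{8|W_{s,i}|}\sum_{l\in W_{s,i}}G_j^l(h,\zeta_{s,i})\Big),\tag{10}$$
   where $\Pi$ is projection onto the interval. Otherwise set $y_j^{k+1}(h)=y_j^k(h)$.
5. Operate with $\bar u=\frac1K\sum_ku^k$.
6. In each slot, charge owner $j$ the amount $\frac1K\sum_k[\lambda_j^k(d_j+f_j(u_j^k))-r_j^k]$. Refund the excess of the total charge over the realized cost in equal shares.

The policy $\bar u$ is feasible because (1)–(3) are linear. The algorithm defines set points on all histories, but only some of them are ever evaluated (Proposition IV.1).

*Remark 1:* Under a shared meter, the saddle points of (7) depend on the demands only through their sum. The record then needs only states, prices, and aggregate demands.

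### C. Sample Complexity of SPL

The following is our main result.

**Theorem IV.3.** *Let $\boldsymbol D$ be Markov with kernel $P$. Let the record be balanced with $N_0$ observations per state, and let $\delta\in(0,1)$.*

*(a) Let $\epsilon\in(0,1]$ and $\alpha_j=\epsilon/4$ for all $j$. If*
$$N_0\ge\frac{512\,\overline\tau}{\epsilon^2}\ln\frac2\delta,$$
*then SPL is $\epsilon$-optimal with probability at least $1-\delta$.*

*(b) Let*
$$\epsilon_j=\sqrt{\frac{512\,\tau_j\ln(2m/\delta)}{N_0}},\qquad\alpha_j=\min\{1,\epsilon_j/4\}.$$
*Then SPL is stable with tolerances $(\epsilon_j)$ with probability at least $1-\delta$.*

We derive this from a bound that holds for every record and every law $\boldsymbol D$. Let $\rho$ be the law of $(\xi_1,\dots,\xi_t)$ when $t$ is uniform on $[n]$, and let $\rho(s)$ be the probability that $s(h)=s$. For histories of length $n$, we set $\boldsymbol D(\cdot\mid h)=P(\cdot\mid s(h))$ by convention. Define

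$$a_s=\frac{\rho(s)}{\max\{N_s,1\}},\qquad\omega=\mathbb E_{h\sim\rho}\sum_{\xi}\Big(\sqrt{\boldsymbol D(\xi\mid h)}-\sqrt{P(\xi\mid s(h))}\Big)^2.$$

The numbers $a_s$ measure how thinly the record covers each state. The number $\omega$ is the one-slot error of the Markov model. Let $\Gamma=0$ if the counts $N_s$ are fixed in advance, and let $\Gamma=S\ln(2+\log_2N)$ otherwise.

The regret of owner $j$ at the market prices is

$$\mathrm{Reg}_j=\max_{u^*}\ \frac1K\sum_{k=1}^K\mathbb E\sum_{t=1}^n\lambda_{j,t}^k\big[f_j(u_{j,t}^k)-f_j(u_t^*)\big],$$

where the maximum is over all policies for storage $j$.

**Theorem IV.4.** *For any $\boldsymbol D$, any $P$, any record of length $N\ge1$, and any fixed margins, there are nonnegative functions $R_1,\dots,R_m$ of the record with $\mathbb E\,e^{R_j}\le2$ such that*

$$\frac{\mathrm{Reg}_j}{M_j}\le2\alpha_j+\frac{\tau_j}{\alpha_j}\Big[16\sum_sa_s+32(\Gamma+R_j)\max_sa_s+18\,\omega\Big].\tag{11}$$

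*SPL is stable with the right sides of (11) as tolerances.*

The proof has three parts. Lemma IV.1 reduces stability to individual regret. Lemma IV.2 replaces the true conditional law by $P$. Lemma IV.3 bounds the error of learning the set points.

**Lemma IV.1.** *For every coalition $T$, the expected total bill of $T$ is at most $H_T^*+\sum_{j\in T}\mathrm{Reg}_j$. In particular, $H(\bar u)\le H_{[m]}^*+\sum_j\mathrm{Reg}_j$.*

*Proof.* At a saddle point of (7), the pair $(\lambda^k,r^k)$ attains the maximum in (4) for $T=[m]$. Hence the charges in a slot add up to $\frac1K\sum_kc_{[m]}(d+f(u^k),\xi)$. The map $u\mapsto c_{[m]}(d+f(u),\xi)$ is convex because it is a maximum of convex functions. The total charge therefore covers the cost of $\bar u$, and the refund is nonnegative.

Let $u^T$ be an optimal policy for $T$ alone. Since $(\lambda_t^k,r_t^k)\in\Lambda(\xi_t)$, equation (4) gives, for every $k$,

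$$H_T^*\ge\mathbb E\sum_t\sum_{j\in T}\big[\lambda_{j,t}^k\big(d_{j,t}+f_j(u_{j,t}^T)\big)-r_{j,t}^k\big].$$

Average this over $k$ and subtract it from the expected charges of $T$. The demand and rent terms cancel, and what remains is at most $\sum_{j\in T}\mathrm{Reg}_j$. □

**Lemma IV.2.** *Let $Q$ and $Q'$ be laws on $\Xi$. Let $g:\Xi\to[-2,2]$, and let $\Delta\in[-1,1]$ be a constant. Then*

$$\mathbb E_Q\big[g\Delta-\tfrac12g^2\big]\le\mathbb E_{Q'}\big[g\Delta-\tfrac14g^2\big]+18\sum_\xi\big(\sqrt{Q(\xi)}-\sqrt{Q'(\xi)}\big)^2.$$

*Proof.* Fix $\xi$, and write $b=\sqrt{Q'(\xi)}$ and $b+z=\sqrt{Q(\xi)}$. We have

$$g\Delta(b+z)^2\le g\Delta b^2+2|gbz|+2z^2,\qquad-\tfrac12g^2(b+z)^2\le-\tfrac12g^2b^2+2|gbz|.$$

Add these inequalities, use $4|gbz|\le\frac14g^2b^2+16z^2$, and sum over $\xi$. □

**Lemma IV.3.** *Fix an owner and omit its index. There is a function $R\ge0$ of the record with $\mathbb E\,e^R\le2$ such that, simultaneously for all functions $y^*$ from histories to $[\alpha,1]$,*

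$$\frac1K\sum_{k=1}^K\mathbb E_{h\sim\rho,\ \xi\sim P(\cdot\mid s(h))}\Big[G^k(h,\xi)\big(y^k(h)-y^*(h)\big)-\tfrac14G^k(h,\xi)^2\Big]\le16\sum_sa_s+32(\Gamma+R)\max_sa_s.\tag{12}$$

*Proof.* Generate the record from an array of independent variables $\zeta_{s,i}\sim P(\cdot\mid s)$, by reading the next unused entry of row $s$ whenever state $s$ is selected. This does not change the law of the record. In Steps 1 and 2, we fix a deterministic vector $(K_s)$ and run SPL on the array with that vector.

*Step 1: a deterministic bound for each state.* A state with $K_s=0$ contributes at most $\rho(s)$ to the left side of (12), because $g\Delta-g^2/4\le\Delta^2\le1$.

Now let $K_s\ge1$ and $\rho(s)>0$. We work in $L^2$ of $\rho$ conditioned on $s(h)=s$. On these histories the set point does not change during $W_{s,i}$, and we call it $y_i$. Let $g_i(h,\xi)$ be the average of $G^k(h,\xi)$ over $k\in W_{s,i}$. With $\xi\sim P(\cdot\mid s)$, put

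$$\hat g_i=g_i(\cdot,\zeta_{s,i}),\qquad\bar g_i=\mathbb E_\xi\,g_i(\cdot,\xi),\qquad v_i=\mathbb E_\xi\|g_i(\cdot,\xi)\|^2.$$

Let $b_s=\rho(s)/K_s$. By convexity of the square, state $s$ contributes at most

$$b_s\sum_{i=1}^{K_s}\big[\langle\bar g_i,y_i-y^*\rangle-v_i/4\big].\tag{13}$$

Update (10) reads $y_{i+1}=\Pi(y_i-\hat g_i/8)$. Projection does not increase the distance to $y^*$, so

$$\langle\hat g_i,y_i-y^*\rangle\le4\|y_i-y^*\|^2-4\|y_{i+1}-y^*\|^2+\|\hat g_i\|^2/16.$$

Define an auxiliary sequence by $z_1=1$ and $z_{i+1}=\Pi(z_i-(\bar g_i-\hat g_i)/8)$. The same inequality holds with $z_i$ in place of $y_i$ and $\bar g_i-\hat g_i$ in place of $\hat g_i$. We also have

$$\langle\bar g_i,y_i-y^*\rangle=\langle\hat g_i,y_i-y^*\rangle+\langle\bar g_i-\hat g_i,z_i-y^*\rangle+\langle\bar g_i-\hat g_i,y_i-z_i\rangle.$$

Summing over $i$ and telescoping shows that (13) is at most $b_s(8+\sum_iX_{s,i})$. Here $X_{s,i}=V_i-v_i/4$ and

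$$V_i=\langle\bar g_i-\hat g_i,y_i-z_i\rangle+\frac{\|\hat g_i\|^2+\|\bar g_i-\hat g_i\|^2}{16}.$$

The variables $X_{s,i}$ do not involve $y^*$.

*Step 2: an exponential moment.* Order all pairs $(s,i)$ by the last round of $W_{s,i}$, breaking ties by $s$. The functions $g_i,y_i,z_i$ for state $s$ are determined by the samples of earlier pairs. Condition on those samples. Then $\zeta_{s,i}$ still has law $P(\cdot\mid s)$, so

$$\mathbb E\,\hat g_i=\bar g_i,\qquad\mathbb E\|\hat g_i\|^2=v_i,\qquad\mathbb E\|\bar g_i-\hat g_i\|^2\le v_i.$$

It follows that $\mathbb E\,V_i\le v_i/8$. Since $|g_i|\le2$ and $|y_i-z_i|\le1$,

$$|V_i|\le\tfrac54\|\bar g_i-\hat g_i\|+\tfrac18\|\hat g_i\|\le6.$$

Minkowski's inequality then gives $\mathbb E\,V_i^2\le(11/8)^2v_i\le2v_i$. Let $0\le\theta\le1/16$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\mathbb E\,e^{\theta V_i}\le1+\theta v_i/8+2\theta^2v_i\le e^{\theta v_i/4}.$$

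Thus the conditional expectation of $e^{\theta X_{s,i}}$ is at most one.

Put $b=\max_sb_s$ and $Z=\sum_{s,i}b_sX_{s,i}/(16b)$, with $b=Z=0$ if there are no terms. Successive conditioning gives $\mathbb E\,e^Z\le1$. By Step 1, the left side of (12) is at most

$$\sum_{s:K_s=0}\rho(s)+8\sum_{s:K_s\ge1}b_s+16\,bZ.\tag{14}$$

*Step 3: the realized counts.* The vector $(K_s)$ chosen by SPL has at most $e^\Gamma$ possible values. Let $\hat Z$ be the value of $Z$ at the realized vector. Summing over all possible vectors gives $\mathbb E\,e^{\hat Z}\le e^\Gamma$. Hence $R=(\hat Z-\Gamma)^+$ satisfies $\mathbb E\,e^R\le2$.

At the realized vector, $\rho(s)=a_s$ when $K_s=0$, and $b_s\le2a_s$ otherwise. Substituting these facts and $\hat Z\le\Gamma+R$ into (14) proves (12). □

*Proof of Theorem IV.4.* For any policy $u^*$ of storage $j$, the quantity $y_t^*$ in Theorem IV.2 is a function of the history with values in $[\alpha_j,1]$. Take the expectation of (9) in each round. At each history $h$, apply Lemma IV.2 with $Q=\boldsymbol D(\cdot\mid h)$ and $Q'=P(\cdot\mid s(h))$. Averaging over rounds and applying Lemma IV.3 gives (11). Stability follows from Lemma IV.1. □

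*Proof of Theorem IV.3.* Here $\omega=\Gamma=0$ and $\max_sa_s\le\sum_sa_s=1/N_0$. Therefore

$$\mathrm{Reg}_j\le M_j\Big[2\alpha_j+\frac{\tau_j(16+32R_j)}{\alpha_jN_0}\Big].\tag{15}$$

(a) Let $\overline R$ be the average of the $R_j$ with weights proportional to $M_j\tau_j$. Convexity gives $\mathbb E\,e^{\overline R}\le2$, so $\overline R\le\ln(2/\delta)$ with probability at least $1-\delta$. On this event $16+32\overline R\le64\ln(2/\delta)$. Summing (15) gives

$$\sum_j\mathrm{Reg}_j\le M\Big[\frac\epsilon2+\frac{256\,\overline\tau\ln(2/\delta)}{\epsilon N_0}\Big]\le\epsilon M.$$

Lemma IV.1 completes the proof of (a).

(b) With probability at least $1-\delta$, every $R_j$ is at most $\ln(2m/\delta)$. If $\epsilon_j\le4$, then (15) gives $\mathrm{Reg}_j\le\epsilon_jM_j$. If $\epsilon_j>4$, then $\alpha_j=1$ and $y_t=y_t^*=1$, so (9) gives $\mathrm{Reg}_j\le2M_j\le\epsilon_jM_j$. Lemma IV.1 now gives (6). □

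*Remark 2 (one continuous record):* Suppose that $\boldsymbol D$ is Markov and that the record has $N_s\ge N\rho(s)/\kappa$ for all $s$. Then the bracket in (11) is at most $\kappa(16S+32\Gamma+32R_j)/N$. For bounded $\kappa$, a single trajectory therefore loses only a factor $\log\log N$, and mixing matters only through $\kappa$.

*Remark 3 (equilibrium prices):* The average prices $\bar\lambda=\frac1K\sum_k\lambda^k$ approximately support $\bar u$. Since $\Lambda(\xi)$ is convex, the average pair $(\bar\lambda,\bar r)$ lies in it. So (4) and the first part of the proof of Lemma IV.1 give $\sum_j\bar\lambda_jf_j(\bar u_j)\le\frac1K\sum_k\sum_j\lambda_j^kf_j(u_j^k)$ in every slot. Hence the owners' total expected gain from re-optimizing against $\bar\lambda$ is at most $\sum_j\mathrm{Reg}_j$.

### D. Value of Data: Duration, Sharing, and Computational Load

The next theorem shows that the order in Theorem IV.3(a) cannot be improved. It also shows that the data must be joint data.

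**Theorem IV.5.** *Let $S\ge5$ and $\tau\ge1$ be integers, and let $0<\epsilon\le2^{-10}$. There is a family of Markov instances with $S$ states, horizon $2\tau$, and two lossless storages of duration $\tau$ behind a shared meter, with the following properties.*

1. *For each owner, the joint law of the prices and its own demands is the same in all instances.*
2. *Any learner that returns an $\epsilon$-optimal plan with probability at least $3/4$ in every instance needs a record of length*
$$N>2^{-21}\,\frac{(S-4)\,\tau}{\epsilon^2}.$$
*This holds even if the learner selects the sampled states adaptively.*

The proof is in Appendix C. A plan that is stable with all tolerances equal to $\epsilon$ is $\epsilon$-optimal, so the bound applies to stability too.

Theorems IV.3(a) and IV.5 together give the order $\Theta(S\overline\tau/\epsilon^2)$. Duration enters for a simple reason. A long-duration storage trades on changes that occur about once per duration, and a record of fixed length contains few such changes.

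The data efficiency of SPL comes with a heavy computational load.

**Proposition IV.1.** *SPL can be operated by solving (7) at most $2^K-1$ times per slot.*

*Proof.* Carry the storage levels of all $K$ rounds along the realized history. Let $J(k)$ be the number of solutions needed to evaluate rounds $1,\dots,k$ at a history $h$, given their incoming levels.

Process the rounds in order. Round $l$ needs one solution at $h$. If $l<k$, update (10) may also need $e^l(h\zeta)$, where $\zeta$ is the sample of the window of state $s(h)$ that contains $l$. We obtain it by evaluating rounds $1,\dots,l$ at $h\zeta$, whose incoming levels are known by then. Thus $J(k)\le k+\sum_{l<k}J(l)$, and induction gives $J(k)\le2^k-1$. □

For fixed $\overline\tau$, $\epsilon$, and $\delta$, Theorem IV.3(a) thus needs a constant number of one-slot dispatches per slot, whatever $m$ and $n$ are. The constant is too large for direct use.

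## V. Conclusion and Discussion

For Markov-modulated inputs and dispatch costs of the form (4), the worst-case data requirement of storage control is set by the number of Markov states and the average storage duration. Adding owners or lines does not increase it. Approximate stability against all coalitions costs a factor logarithmic in the number of owners, and each owner's tolerance is governed by its own duration.

Several limits remain. The study is theoretical, and we do not give a polynomial-time algorithm. Stability is judged before operation starts, and the owners are assumed to report their data and storage parameters truthfully. We have not shown that the factor $\log m$ is necessary. The lower bound is a worst case over Markov models and horizons, so special cases such as one storage with independent demands may need less data. Finally, the mismatch $\omega$ may grow with the group if the state omits persistent features of individual households.

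## Appendix A: Proof of Theorem IV.1

A continuous convex-concave function on a product of nonempty compact convex sets has a saddle point [22]. The objective in (7) is affine in $(\lambda,r)$, and it is convex in $u$ because $\lambda\ge0$. So a saddle point exists.

Fix an owner and omit its index. At the saddle point, its action minimizes

$$\lambda f(u)+\frac{L\overline C}{2\alpha}\Big(y-\frac{x+u}{\overline C}\Big)^2\tag{16}$$

over $U$. The slopes of the first term lie in $[0,L]$. The derivative of the second term is $-Le/\alpha$, where $e=y-w/\overline C$. Assume inductively that $x\in[0,\overline C]$.

- If $w<0$, then $u<0$ and $e>\alpha$. A small increase of $u$ stays in $U$ and strictly reduces (16).
- If $w>\overline C$, then $u>0$ and $e<0$. A small decrease of $u$ stays in $U$ and strictly reduces (16).

Both cases contradict optimality. Hence $w\in[0,\overline C]$, and the next level $\gamma w$ lies in the same interval. □

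## Appendix B: Proof of Theorem IV.2

By the first-order condition for (16), $u_t$ minimizes $\lambda_tf(u)-(Le_t/\alpha)u$ over $U$. We compare it with $(1-\alpha)u_t^*\in U$. Since $f$ is positively homogeneous,

$$\lambda_t\big[f(u_t)-f(u_t^*)\big]\le-\alpha\lambda_tf(u_t^*)+\frac L\alpha e_t\big[u_t-(1-\alpha)u_t^*\big].\tag{17}$$

By (5), $-\lambda_tf(u_t^*)\le\overline p\,\overline A_d\le L\overline C/\tau$. So the first terms on the right side of (17) add up to at most $\alpha M_j$.

For the second terms, put

$$z_t=\frac{w_t-(1-\alpha)w_t^*}{\overline C}=(y_t-y_t^*)+\alpha-e_t.$$

By (2) and (3), the quantity $[u_t-(1-\alpha)u_t^*]/\overline C$ equals $z_t-\gamma z_{t-1}$ for $t\ge2$. For $t=1$ it equals $z_1-\alpha x_1/\overline C$. Summation by parts, with $e_{n+1}=0$, shows that the second terms add up to $(L\overline C/\alpha)\Sigma$, where

$$\Sigma=\sum_{t=1}^nG_tz_t-\alpha e_1x_1/\overline C.$$

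From $G_t=e_t-\gamma e_{t+1}$ we obtain

$$\sum_{t=1}^nG_t=e_1+(1-\gamma)\sum_{t=2}^ne_t,\qquad G_te_t=\tfrac12G_t^2+\tfrac12e_t^2-\tfrac12\gamma^2e_{t+1}^2.$$

Substituting these identities gives

$$\Sigma=\sum_{t=1}^n\Big[G_t(y_t-y_t^*)-\tfrac12G_t^2\Big]+\Big[\alpha\Big(1-\frac{x_1}{\overline C}\Big)e_1-\tfrac12e_1^2\Big]+(1-\gamma)\sum_{t=2}^n\Big[\alpha e_t-\tfrac{1+\gamma}2e_t^2\Big].$$

The middle bracket is at most $\alpha^2/2$, and so is each bracket in the last sum. By (5), both $1$ and $(1-\gamma)n$ are at most $n/\tau$. Therefore

$$\Sigma\le\sum_{t=1}^n\Big[G_t(y_t-y_t^*)-\tfrac12G_t^2\Big]+\frac{\alpha^2n}\tau.$$

Multiplying by $L\overline C/\alpha=M_j\tau/(\alpha n)$ and adding $\alpha M_j$ proves (9). □

## Appendix C: Proof of Theorem IV.5

*The instances.* Both storages start empty and have capacity $\tau$, unit speed limits, and no losses. The cost is $p(q_1+q_2)^+$, with $\overline p=1$ and $n=2\tau$. Thus $M=4\tau$. Put

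$$S'=S-4,\qquad\beta=\frac1{4\tau},\qquad\Delta=128\epsilon\le\frac18.$$

The observation is the state itself. There are $S'$ *waiting* states, each with price $3/4$ and demands $(2,2)$. There are four absorbing states, with price $1$ and demands in $\{0,2\}^2$. The first state is uniform over the waiting states.

An instance is a vector $\theta\in\{-1,1\}^{S'}$. From waiting state $i$, the chain

- stays with probability $1-\beta$,
- moves to each of the absorbing states $(0,0)$ and $(2,2)$ with probability $\beta(\frac14-\theta_i\Delta)$,
- moves to each of $(0,2)$ and $(2,0)$ with probability $\beta(\frac14+\theta_i\Delta)$.

The law of the absorption time does not depend on $\theta$. Given that time, each owner's final demand is uniform on $\{0,2\}$. This proves the first property.

*The cost of a policy.* By convexity, a randomized policy costs at least as much as its mean, so we consider deterministic policies. Let $d_t,u_t,w_t$ denote totals over the two owners. Put $\pi_t=p_t\mathbb 1\{d_t>0\}$. The cost of slot $t$ is at least $\pi_t(d_t+u_t)$, with equality unless $d_t=0$ and $u_t>0$. Moreover,

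$$\sum_{t=1}^n\pi_tu_t=\pi_nw_n-\sum_{t<n}w_t(\pi_{t+1}-\pi_t).$$

The conditional mean of $\pi_{t+1}-\pi_t$ is $\beta\theta_i\Delta$ in waiting state $i$, and it is zero after absorption.

Let $w_t^{(i)}$ be the total level on the history that has stayed in state $i$ through slot $t$. Put $F_i=\sum_{t<n}(1-\beta)^{t-1}w_t^{(i)}$ and $H_0=\mathbb E\sum_t\pi_td_t$. Since $(1-\beta)^{n-1}\ge1/2$,

$$H(u)\ge H_0+\frac1{S'}\sum_i\Big[\frac38w_n^{(i)}-\beta\Delta\theta_iF_i\Big].\tag{18}$$

Let $\overline w_t=2\min\{t,n-t\}$ and $\overline F=\sum_{t<n}(1-\beta)^{t-1}\overline w_t$. Then $\overline F\ge\tau^2$. The speed limits give $w_t^{(i)}\le\overline w_t+w_n^{(i)}$, and so $F_i\le\overline F+nw_n^{(i)}$.

Define $\phi_i=\min\{F_i/\overline F,1\}$. This number lies in $[0,1]$ and depends only on the policy. For either sign of $\theta_i$, we have $\theta_iF_i\le\theta_i\phi_i\overline F+nw_n^{(i)}$. Since $\beta\Delta n\le3/8$, inequality (18) yields

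$$H(u)\ge H_0-\frac{\beta\Delta\overline F}{S'}\sum_i\theta_i\phi_i.$$

Now consider the following policy, which knows $\theta$. If the first state $i$ has $\theta_i=-1$, it idles. Otherwise it follows $\overline w_t$ until absorption and then discharges at full speed until empty. It always ends empty and never charges when $d_t=0$. Its cost is therefore exactly $H_0-\beta\Delta\overline F\,|\{i:\theta_i=1\}|/S'$. Hence

$$H(u)-H_{[2]}^*\ge\frac{\Delta\tau}4\,\mathrm{err},\qquad\mathrm{err}=\frac1{S'}\sum_i\big|\phi_i-\mathbb 1\{\theta_i=1\}\big|.$$

An $\epsilon$-optimal plan thus has $\mathrm{err}\le16\epsilon/\Delta=1/8$. Since $\mathrm{err}\le1$ always, a learner that succeeds with probability at least $3/4$ has

$$\mathbb E_\theta[\mathrm{err}]\le\frac34\cdot\frac18+\frac14=\frac{11}{32}\quad\text{for every }\theta.\tag{19}$$

*The information in the record.* We use Assouad's method [23], handling adaptive sampling as in [13]. Let $\mathbb P_\theta$ be the joint law of the record and the learner's randomness. Let $\theta^i$ be $\theta$ with its $i$th sign reversed.

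The kernels for $\theta$ and $\theta^i$ differ only at state $i$. There, their relative entropy is

$$4\beta\Delta\ln\frac{1+4\Delta}{1-4\Delta}\le\frac{16\Delta^2}\tau.$$

The chain rule gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^i})\le16\Delta^2\,\mathbb E_\theta[N_i]/\tau$. We now use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, Jensen's inequality, and $\sum_iN_i\le N$. They show that the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})$ over $\theta$ and $i$ is at most $\sqrt{8\Delta^2N/(\tau S')}$.

The $i$th error terms under $\theta$ and $\theta^i$ are $\phi_i$ and $1-\phi_i$, in some order. Their expectations therefore add up to at least $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})$.

Suppose that $N\le\tau S'/(128\Delta^2)=2^{-21}\tau S'/\epsilon^2$. Then the average total variation distance is at most $1/4$, so the average of $\mathbb E_\theta[\mathrm{err}]$ over $\theta$ is at least $3/8$. This contradicts (19). □
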